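# Which curved kernels have a closed form? Rigidity of the Fisher-Gaussian distribution

Claude

*Autonomous unpublished manuscript*

A density concentrated near a manifold is most simply obtained by sampling a point on the manifold and adding Gaussian noise. Von Mises-Fisher sampling on a sphere, with spherical noise, gives the Fisher-Gaussian (FG) kernel, which has a closed form. It has been open whether the noise, the manifold or the sampling density can be generalized without losing this property. We prove three impossibility theorems, allowing formulas in which algebraic functions, indefinite integrals and solutions of second order linear differential equations are nested arbitrarily. With a general noise covariance, the manifold must be flat. With spherical noise it must be taut, so that a topological sphere must be round and a contractible manifold must be affine. Among concentration families on topological spheres, only the FG kernel survives. The main tool is a theorem that closed forms persist under differential specialization. We also give closed-form kernels on some manifolds other than spheres.

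## 1 Introduction

Many models for data with nonlinear support write an observation as $x=z+\epsilon$, where $z$ has a law $\mu$ on a manifold $M\subset\mathbb R^d$ and $\epsilon\sim N(0,\Sigma)$. The density of $x$ is
$$f(x)=\int\phi_\Sigma(x-z)\,\mu(dz).\tag{1}$$
In factor analysis $M$ is flat and (1) is explicit. In nonlinear models such as variational auto-encoders (Kingma and Welling, 2014), the integral is regarded as intractable.

Mukhopadhyay, Li and Dunson (2020) observed that one curved case is explicit. If $\mu$ is von Mises-Fisher on the sphere with center $c$ and radius $r$, with direction $u$ and concentration $\tau$, then (1) is the FG kernel
$$\frac{C_d(\tau)\,(2\pi\sigma^2)^{-d/2}}{C_d(\|\tau u+r(x-c)/\sigma^2\|)}\exp\Big\{-\frac{\|x-c\|^2+r^2}{2\sigma^2}\Big\},\qquad C_d(\tau)=\frac{\tau^{d/2-1}}{(2\pi)^{d/2}I_{d/2-1}(\tau)}.$$
Their mixture methodology rests on this formula. They reported that they could not find a counterpart for an arbitrary noise covariance, or for Bingham and Fisher-Bingham sampling. They also raised the question for ellipses, quadratic surfaces, hyperbolic space, and Gaussians transported by an exponential map.

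The statistical literature on such integrals concerns how to compute them. There are saddlepoint approximations (Kume and Wood, 2005), holonomic differential systems (Koyama et al., 2014), and formulas for special integrands (Mobahi, 2016). None of these excludes a closed form. Differential Galois theory can exclude one (Singer, 1985), but it starts from a linear differential equation, and for general $M$ and $\mu$ none is available. The closest geometric result we know is the extension by Vassiliev (2015) of Newton's theorem on ovals, which shows that certain volume functions are not algebraic.

We answer the question without assuming that (1) satisfies any linear equation. Under the smoothness conditions of Section 3, the results are as follows.

1. If $M$ is curved at even one point, then (1) has no closed form for almost every $\Sigma$.
2. If (1) has a closed form for $\Sigma=\sigma^2I$ and uncountably many $\sigma$, then $M$ is *taut*, whatever the density of $\mu$. That is, generic distance functions on $M$ have the fewest critical points that its homology allows.
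3. Among families with density proportional to $e^{-\tau\psi}$ on a topological sphere, with spherical noise, only the FG family has a closed form.

The proof has three parts. First, closed forms persist in limits, including limits through complex values of $\Sigma$. Second, a point where $M$ has contact of finite order at least four with a sphere produces a limit with no closed form. Third, a manifold without such points is taut.

Degeneration has been used before to prove that equations are not solvable; see Casale and Davy (2020), who treat the Painlevé equations and review the linear theory. Their theorem concerns the size of a Galois groupoid in a smooth algebraic family. Here the family of equations is unknown and the limit may be singular, so we work instead with the maximal differential rings of Blum (1970) and Morrison (1978).

Section 2 defines closed forms and states the specialization theorem. Section 3 gives the main results, Section 4 applies them, and Section 5 discusses what remains open. All proofs are in the Appendix.

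## 2 Closed forms

An analytic function of one variable $t$ *has a closed form* if, on some disc, it lies in a field $\mathbb C(y_1,\dots,y_n)$ of meromorphic functions of the following kind. Each $y_j$ is either algebraic over $\mathbb C(y_1,\dots,y_{j-1})$, or satisfies a Riccati equation
$$y'=a+by+cy^2\tag{2}$$
with coefficients in that field.

Equation (2) produces $t$ itself, integrals and exponentials. If $w$ solves a second order linear equation, it also produces $w'/w$ and then $w$. The class therefore contains all elementary functions and the error, incomplete gamma, Bessel, Airy, Kummer, Gauss hypergeometric, Mathieu and Heun functions, nested to any finite depth.

A function $f$ on $\mathbb R^d$ has a closed form if $t\mapsto f(x+tv)$ has one for a set of $(x,v)$ that is not Lebesgue null. Any finite formula in the above functions, valid on some open set, qualifies. The constants in the formula, and the formula itself, may depend arbitrarily on model parameters. We do not require an explicit normalizing constant.

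We need an algebraic version of this notion. All rings below contain $\mathbb Q$. A *tower of height $n$* over a differential field $K$ is a chain of differential fields $K_0\subset\dots\subset K_n$ in which $K_0$ is the algebraic closure of $K$ and $K_j$ is the algebraic closure of $K_{j-1}(y_j)$. Here $y_j$ is transcendental over $K_{j-1}$ and satisfies (2) over $K_{j-1}$. A closed form involves only finitely many constants, each solving $y'=0$, so it lies in a tower over $\mathbb Q$.

**Theorem 1.** *Let $K_n$ be a tower of height $n$ over $K$, let $R$ be a differential ring with $K\subset R\subset K_n$, and let $\mathfrak p$ be a nonzero differential prime ideal of $R$. Then $R/\mathfrak p$ embeds over $K$ in a tower of height less than $n$.*

Call an element $F$ of a differential domain a *specialization* of $f$ if every differential polynomial over $\mathbb Q$ that vanishes at $f$ also vanishes at $F$. By Theorem 1, every specialization of a closed form lies in a tower over $\mathbb Q$. The difficulty in the theorem is that the intermediate functions $y_j$, and the coefficients of their equations, may have no limit when $f$ degenerates to $F$.

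## 3 Rigidity Properties

Let $\nu$ be a finite measure on $\mathbb R^d$ and $\psi$ a bounded measurable function. Write $f_{\tau,\Sigma}$ for (1) with $\mu\propto e^{-\tau\psi}\nu$, and $f_\Sigma=f_{0,\Sigma}$. Define
$$\Lambda(\xi;A,\tau)=\int\exp\{\xi\cdot z-z^\top Az-\tau\psi(z)\}\,\nu(dz).$$
With $A=\Sigma^{-1}/2$ we have $f_{\tau,\Sigma}(x)\propto e^{-x^\top Ax}\Lambda(2Ax;A,\tau)$. Thus $f_{\tau,\Sigma}$ has a closed form exactly when $\Lambda(\cdot\,;A,\tau)$ does.

We begin with three lemmas. The first identifies limits that no closed form can have.

**Lemma 1.** *Let $g\ne0$ be a real homogeneous polynomial of degree $k\ge4$ on $\mathbb R^r$, and let $e$ maximize $|g|$ on the unit sphere. For $\hbar>0$ put*
$$F_\hbar(t)=(2\pi\hbar)^{-r/2}\int_{\mathbb R^r}\exp\{H_t(s)/\hbar\}\,ds,\qquad H_t(s)=\mathrm i\,g(s)-\tfrac12\|s\|^2+t\,e\cdot s.$$
*No closed form has all the functions $cF_\hbar$, $c\in\mathbb C$, $\hbar>0$, as specializations.*

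Let $z_0$ be a critical point of a smooth function $h$ on a submanifold $M$. By the splitting lemma there is a chart $z(s,w)$ centered at $z_0$ in which
$$h=h(z_0)+B(w)+G(s),\tag{3}$$
with $B$ a nondegenerate quadratic form and $G(s)=O(\|s\|^3)$. We take $J=\partial_sz(0)$ to be an isometry. The *order* of the critical point is the order of vanishing of $G$. The point is *cubic* if its order is three, and *Morse-Bott* if $G\equiv0$, which includes the nondegenerate case. If $M$ and $h$ are analytic, the chart can be taken analytic.

**Lemma 2.** *Let $\mathcal P$ be a real linear space of pairs $(A,\tau)$, with $A$ symmetric, that contains $(I,0)$. Suppose that near $z_0$ the measure $\nu$ is given by a smooth positive density on a smooth submanifold $M$, on which $\psi$ is smooth. Suppose that for some $(A_0,\tau_0)\in\mathcal P$ and $\xi_0\in\mathbb R^d$, the function*
$$h(z)=z^\top A_0z+\tau_0\psi(z)+\xi_0\cdot z$$
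*on $M$ has a critical point of finite order $k\ge4$ at $z_0$. Then the $(A,\tau)\in\mathcal P$ with $A\succ0$ for which $\Lambda(\cdot\,;A,\tau)$ has a closed form make up a null subset of $\mathcal P$. This subset is countable if $\dim\mathcal P=1$.*

The third lemma generalizes the fact that a closed plane curve has a vertex. Let $\mathcal L$ be the space of polynomials $a\|z\|^2+b\cdot z+c$.

**Lemma 3.** *Let $M$ be an analytic submanifold without boundary, closed in $\mathbb R^d$, and let $h_0$ be an analytic function on $M$ with compact sublevel sets. If no function $h_0+q$, $q\in\mathcal L$, has a critical point of finite order at least four, then every critical point of $h_0$ is Morse-Bott.*

The main results use one of two assumptions.

**A.** Near some point $z_0$, the measure $\nu$ is given by a smooth positive density on a smooth submanifold whose second fundamental form at $z_0$ is nonzero.

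**B.** The measure $\nu$ is given by a smooth positive density on a connected analytic submanifold $M$ of positive dimension, without boundary and closed in $\mathbb R^d$.

Assumption A is local and says nothing about $\nu$ elsewhere. Assumption B allows any codimension and noncompact $M$. Neither requires the manifold or the density to be algebraic, or to have a closed form itself.

Following Carter and West (1972), $M$ is *taut* if, whenever $z\mapsto\|z-x\|^2$ is a Morse function on $M$, its number of critical points of each index $j$ equals the $j$th Betti number of $M$ over $\mathbb Z_2$.

**Theorem 2.** *Under assumption A, $f_\Sigma$ has no closed form for almost every positive definite $\Sigma$.*

**Theorem 3.** *Under assumption B, suppose that $f_{\sigma^2I}$ has a closed form for uncountably many $\sigma$. Then $M$ is taut. In particular:*

*a. if $M$ is homeomorphic to a sphere, it is a round sphere in an affine subspace;*

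*b. if $M$ is contractible, it is an affine subspace;*

*c. if $M$ is a compact surface, it is a Möbius image of a round sphere, a product of two round circles, or the Veronese surface.*

**Theorem 4.** *Under assumption B, let $M$ be homeomorphic to a sphere and let $\psi$ be analytic on $M$. If $f_{\tau,\sigma^2I}$ has a closed form for a non-null set of $(\tau,\sigma)$, then $M$ is round and $\psi$ is the restriction of an affine function.*

*If $\nu$ is the volume measure, the family therefore has a closed form if and only if it is an FG family in the affine hull of $M$, multiplied by a Gaussian density in the orthogonal directions.*

**Remark 1.** The exceptional sets cannot be removed. Map the uniform law on the unit sphere by an invertible matrix $T$, and multiply by $\exp\{\|z\|^2/(2\sigma_0^2)\}$ to define $\nu$. At the single value $\sigma=\sigma_0$, the function $\Lambda$ is proportional to $1/C_d(\|T^\top\xi\|)$.

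## 4 Applications

We first treat the extensions proposed by Mukhopadhyay, Li and Dunson, and then give two positive examples.

**General covariance.** By Theorem 2, a von Mises-Fisher variable plus $N(0,\Sigma)$ noise has no closed-form density for almost every $\Sigma$, in every dimension $d\ge2$. No other smooth positive density on the sphere repairs this.

**Bingham and Fisher-Bingham densities.** Let $\psi$ be a quadratic polynomial whose restriction to the sphere is not affine. Changing $\sigma$ only rescales $\Lambda$ and its argument. By Theorem 4, for almost every $\tau$ and every $\sigma$ the kernel has no closed form. Equivalently, the Fisher-Bingham normalizing constant has no closed form as a function of its linear parameter.

**Exponential map.** Restrict an isotropic Gaussian on a tangent plane of the unit sphere to the ball of radius $\pi$, and apply the exponential map. Then $\psi=\theta^2$, where $\theta$ is the angle from the pole. The function $\theta^2+2\cos\theta=2+\theta^4/12+\cdots$ has a critical point of order four. By Lemma 2 there is no closed form for almost every $(\tau,\sigma)$.

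**Other manifolds.** Theorem 3 excludes non-spherical ellipsoids, paraboloids and the hyperboloid model of hyperbolic space. It excludes every closed analytic curve other than a circle. It also excludes every analytic embedding, in any dimension, of a compact orientable surface of genus at least two, or of the Klein bottle that Carlsson et al. (2008) use to model image patches.

**Nonlinear latent variable models.** Let $x=\Phi(w)+\epsilon$, where $w\in\mathbb R^m$ has a smooth positive density, $\epsilon\sim N(0,\sigma^2I)$, and $\Phi$ is a proper analytic embedding. Unless the image of $\Phi$ is an affine subspace, Theorem 3(b) shows that the likelihood has no closed form for all but countably many $\sigma$.

**Hermitian orbits.** Let $\nu$ be the uniform law on the $n\times n$ Hermitian matrices with distinct eigenvalues $\lambda_1,\dots,\lambda_n$, with the Frobenius norm. If $\xi$ has eigenvalues $\xi_j$, the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) gives
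$$\Lambda(\xi;aI,0)=e^{-a\sum\lambda_i^2}\,\frac{\det(e^{\lambda_i\xi_j})\prod_{j<n}j!}{\prod_{i<j}(\lambda_i-\lambda_j)(\xi_i-\xi_j)}.$$
Multiplying $\nu$ by $e^{\theta\cdot z}$ only shifts $\xi$, so this yields an explicit kernel with direction and concentration parameters. Letting eigenvalues coincide covers complex Grassmannians, including planar shape space with the complex Bingham density of Kent (1994).

**Tubes.** For $0<r<R$, consider the hypersurface
$$z=((R+ry_0)\omega,\;r\tilde y)\in\mathbb R^3\times\mathbb R^l,\qquad \omega\in S^2,\quad y=(y_0,\tilde y)\in S^l,$$
with $\nu=(R+ry_0)\,d\omega\,dy$. Similar tubes are the examples of Vassiliev (2019) in Newton's problem. Integrating first over $\omega$ gives, for $\xi=(\xi_1,\xi_2)$,
$$\Lambda(\xi;aI,0)=\frac{2\pi e^{-a(R^2+r^2)}}{\|\xi_1\|}\sum_{\pm}\frac{\pm e^{\pm R\|\xi_1\|}}{C_{l+1}\big(r\sqrt{(\pm\|\xi_1\|-2aR)^2+\|\xi_2\|^2}\big)}.$$
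Thus "taut" in Theorem 3 cannot be replaced by "a sphere", even for compact hypersurfaces.

## 5 Discussion

The FG kernel owes its closed form to the roundness of the sphere, the isotropy of the noise and the linearity of the exponent. Theorems 2–4 show that none of the three can be relaxed on a topological sphere. More flexible kernels there require numerical integration, data augmentation, or a larger stock of special functions. The theorems do not concern the cost of numerical evaluation. Nor do they cover formulas with gamma, elliptic or higher hypergeometric functions of $x$.

We have proved that tautness is necessary, but not that it is sufficient. Products of spheres and the examples of Section 4 have closed forms. Among compact surfaces, the cases left undecided are the Möbius images of the Veronese surface and the non-product Möbius images of a product of circles, which include the torus of revolution.

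## 6 Appendix

We write $A\{y\}$ and $K\langle y\rangle$ for the differential ring and field generated by $y$. We use that maximal differential ideals are prime and that derivations extend uniquely to algebraic extensions (Kolchin, 1973). Standard facts on valuations are in Engler and Prestel (2005) and Bourbaki (1989, Chapter VI).

### Proof of Theorem 1

Consider the local differential subrings $(V,\mathfrak m)$ of $K_n$ that dominate $R_{\mathfrak p}$ and satisfy $\mathfrak m'\subset\mathfrak m$. By Zorn's lemma, choose one that is maximal under domination. Then
$$y\in K_n\setminus V\quad\Longrightarrow\quad1\in\mathfrak mV\{y\}.\tag{4}$$
Otherwise we could localize $V\{y\}$ at a maximal differential ideal containing $\mathfrak m$.

Such maximal rings need not be valuation rings, but we show that this one is. We do not claim Step 1 or case (a) of Step 2 as new; compare Blum (1970), Morrison (1978) and Pong (2000).

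*Step 1: $V$ is integrally closed in $K_n$.* Suppose $y\notin V$ is integral over $V$. Let $S$ be the quotient of $V\{y\}$ by a maximal differential ideal, and let $(A,\mathfrak n)$ be the image of $(V,\mathfrak m)$. By (4), $\mathfrak n\ne0$.

Choose $0\ne s\in\mathfrak n$ with $y'\in A[1/s][y]$. Then $S[1/s]=A[1/s][y]$ is integral over $A[1/s]$. By lying over, a differential prime of $A$ that omits $s$ generates a proper differential ideal of $S$. Such a prime is therefore zero.

The differential ideal generated by $s$ in $S$ is all of $S$. So for some $N$,
$$1=\sum_{i\le N}s^{(i)}P_i,\tag{5}$$
where each $P_i$ is an $A$-linear combination of monomials $\prod_l y^{(j_l)}$ with $\sum_l j_l\le N$.

Take a valuation $v$ dominating $A$ and put $\gamma=\min_{j\le2N}v(s^{(j)})>0$. For $a\in A$ define
$$\ell(a)=\sup\{q\in\mathbb Q:v(a)\ge q\gamma\}\in[0,\infty],\qquad\omega(a)=\min_{j\ge0}\{(2N+1)\ell(a^{(j)})+j\}.$$
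Both functions are ultrametric, and $\ell(ab)=\ell(a)+\ell(b)$. Gauss's lemma, applied to the Taylor homomorphism $a\mapsto\sum a^{(j)}T^j/j!$, gives $\omega(ab)=\omega(a)+\omega(b)$. Also $2N+1\le\omega(s)<\infty$ and
$$\omega(a')\ge\omega(a)-1.\tag{6}$$
The set $\{\omega=\infty\}$ is a differential prime omitting $s$, so it is zero. Hence $\omega$ extends to a real valuation of $\operatorname{Frac}A$ satisfying (6).

Inequality (6) persists in finite extensions. To see this, pass to the completion $F$, to which the derivation extends by continuity. The residue characteristic is zero, so a finite extension of $F$ has a basis $\theta^i\pi_j$ in which the value of a linear combination is the least value of its terms. Here $\theta$ is a unit generating the maximal unramified subextension, its minimal polynomial has separable reduction, and each $\pi_j$ has a power in $F(\theta)$. Differentiating these equations gives $\omega(\theta')\ge-1$, and then $\omega(\pi_j'/\pi_j)\ge-1$, which proves (6) in the extension.

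Extend $\omega$ to $\operatorname{Frac}S$. Since $y$ is integral, $\omega(y^{(j)})\ge-j$. Every term in (5) thus has value at least $(2N+1)-N-N=1$, a contradiction.

*Step 2: Let $E\subset K_n$ be an algebraically closed differential field for which $V\cap E$ is a valuation ring of $E$. If $w\in K_n$ satisfies (2) over $E$, then $w\in V$ or $1/w\in V$.*

(a) Suppose the coefficients lie in $V$. Then $V[w]$ and $V[1/w]$ are differential rings. By Chevalley's lemma $\mathfrak m$ generates a proper ideal in one of them, and (4) applies.

(b) Suppose that $0\ne\delta\in\mathfrak m\cap E$ and
$$\delta x'=1+\delta'x-x^2.$$
We show that $x\in V$. Put $\rho(\beta)=1+\delta'\beta-\beta^2-\delta\beta'$.

For each $N\ge1$ there is $\beta\in1+\mathfrak m$ with $\rho(\beta)\in\delta^NV$. For $N=1$, take the root of $1+\delta'\beta-\beta^2$ in $E$ that is congruent to $1$. To pass from $N$ to $N+1$, add $\rho(\beta)/\{2\beta+(N-1)\delta'\}$ to $\beta$.

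If $x\notin V$, then $1\in\mathfrak mV[x,\dots,x^{(L)}]$ for some $L$. Choose $\beta$ for $N=L+1$ and put $\zeta=x-\beta$, so that
$$\delta\zeta'=\rho(\beta)+(\delta'-2\beta)\zeta-\zeta^2.$$
Write $\partial$ for the derivation. The operator $\delta\partial$ preserves $V[\zeta]$ and its ideal $(\delta^N,\zeta)$. Since $\delta^{j+1}\partial^{j+1}=(\delta\partial-j\delta')\delta^j\partial^j$, each $\delta^j\zeta^{(j)}$ lies in this ideal. Therefore $x^{(j)}\in V[\zeta/\delta^L]$ for $j\le L$, and $1\in\mathfrak mV[\zeta/\delta^L]$.

Put $\eta=1/\zeta$. The last relation makes $\delta^L\eta$ integral over $V$, so $\delta^L\eta\in V$ by Step 1. Then $\rho(\beta)\eta\in\mathfrak m$, and
$$\delta\eta'=1+u\eta,\qquad u=2\beta-\delta'-\rho(\beta)\eta\in V^\times.$$
If $\delta^j\eta\in V$ with $j\ge1$, differentiation gives $(u+j\delta')\delta^{j-1}\eta\in V$, so $\delta^{j-1}\eta\in V$. By descent, $\eta\in V$. Now $1+u\eta\in\mathfrak m$, so $\eta$ is a unit and $x\in V$, a contradiction.

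(c) Suppose the coefficients do not all lie in $V$, and that $w\notin\mathbb Q$. Replace $w$ by $1/(w-l)$, which does not affect the conclusion. For some $l\in\{0,1,2\}$ the quadratic coefficient then has least value. The equation becomes
$$\epsilon w'=a+bw-w^2,\qquad a,b\in V\cap E,\quad0\ne\epsilon\in\mathfrak m\cap E.$$
The substitution $w=\epsilon y+(b-\epsilon')/2$ gives $y'+y^2=q$, with $q\in E$ and $\epsilon^2q\in V$.

If $q\in V$, then (a) gives $y\in V$ or $1/y\in\mathfrak m$. The latter is impossible because $(1/y)'=1-q/y^2$ would be a unit. If $q\notin V$, then $\delta=q^{-1/2}$ and $x=\delta y$ satisfy (b), and $\epsilon/\delta\in V$. In both cases $w\in V$.

*Step 3: Each $V\cap K_j$ is a valuation ring of $K_j$.* By Step 1, $K_0\subset V$. Assume the claim for $E=K_{j-1}$ and let $y=y_j$. Step 2 applies to every element
$$w=(y-\alpha)/\beta,\qquad\alpha\in E,\ \beta\in E^\times.\tag{7}$$
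Thus all valuations of $E(y)$ dominating $V\cap E(y)$ agree on $E$, and agree on whether each element (7) has positive, zero or negative value. Since $E$ is algebraically closed, rational functions factor into linear terms, and these data determine the valuation.

An integrally closed local subring of a field is the intersection of the valuation rings dominating it. Hence $V\cap E(y)$ is a valuation ring. By Step 1, the local ring $V\cap K_j$ contains its integral closure in $K_j$. That closure is a Prüfer domain with fraction field $K_j$, so $V\cap K_j$ is a valuation ring too.

*Step 4: The residue fields form a tower.* Let $k_j$ be the residue field of $V\cap K_j$; it is algebraically closed. If $k_j\ne k_{j-1}$, then some element $w$ in (7) has transcendental residue $\bar w$. The valuation on $E(w)$ is then the Gauss valuation, and $k_j$ is the algebraic closure of $k_{j-1}(\bar w)$. Since $w'=a+bw+cw^2$ lies in $V$, so do $a,b,c$. Thus $\bar w$ satisfies (2) over $k_{j-1}$.

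If this happened at all $n$ steps, the valuation would be trivial, whereas $0\ne\mathfrak p\subset\mathfrak m$. So $R/\mathfrak p\subset k_n$, which is a tower of height less than $n$. ∎

### Proof of Lemma 1

The proof has an algebraic part, stated as Lemma 4, and an asymptotic part. The notion of a link below is an algebraic stand-in for the Stokes phenomenon, suggested by the alien derivations of Écalle (1981).

Let $\mathcal K$ be the field of Puiseux series in a constant $\hbar$ over a differentially closed field. It is algebraically closed. Write $[u]$ for the coefficient of $\hbar^{-1}$ in $u$, and note that $[\gamma'/\gamma]=0$ for $\gamma\ne0$.

Every equation (2) over $\mathcal K$ with $c\ne0$ has a solution in $\mathcal K$. Indeed, it reduces to $y'+y^2=q$. If $q$ has no pole in $\hbar$, solve order by order. Otherwise the iteration $y\mapsto\sqrt{q-y'}$ converges $\hbar$-adically.

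For $u,v\in\mathcal K$, adjoin an indeterminate $X$ with $X'=(v-u)X(1-X)$, and put
$$u*v=u+(v-u)X.$$
Setting $X=0$ or $X=1$ gives differential homomorphisms that send $u*v$ to $u$ or $v$. We call $u,v$ *linked* over a differential subfield $K\subset\mathcal K$ if both are injective on $K\{u*v\}$. Replacing $X$ by $1-X$ shows that this is symmetric in $u,v$.

**Lemma 4.** *Suppose $u_1,u_2,u_3\in\mathcal K$ are pairwise linked over $\mathbb Q$, and that $[u_2-u_1]$ and $[u_3-u_1]$ are linearly independent over $\mathbb Q$. Then $\mathbb Q\langle u_1\rangle$ embeds in no tower over $\mathbb Q$.*

*Proof.* Choose a maximal differential subfield $K\subset\mathcal K$ over which the three pairs are linked. A homomorphism from a domain is injective if it is injective on a subring over which the domain is algebraic. Hence $K$ is algebraically closed. Also $u_1\notin K$, since $u_1*u_2-u_1$ is nonzero and vanishes at $X=0$.

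We claim that every $y\in\mathcal K$ satisfying (2) over $K$ belongs to $K$. Call an ordered pair $(i,j)$ *bad* if $y$ is algebraic over $K\langle u_i\rangle$ but not over $K\langle u_i*u_j\rangle$.

For a bad pair, the inverse of evaluation at $X=0$ embeds $K\langle u_i\rangle$ in $\mathcal K[[X]]$. By Hensel's lemma this differential embedding extends to $y$. Its image $\tilde y$ differs from $y$, because $\tilde y$ is algebraic over $K\langle u_i*u_j\rangle$. So $\tilde y=y+\gamma X^l+\cdots$ with $\gamma\ne0$ and $l\ge1$.

Both $y$ and $\tilde y$ solve (2). Comparing coefficients of $X^l$ gives $\gamma'/\gamma+l(u_j-u_i)=b+2cy$, and hence
$$l\,[u_j-u_i]=[b+2cy].$$
The six elements $[u_j-u_i]$ lie on six different rational rays. Thus at most one ordered pair is bad.

If $y$ is algebraic over $K\langle u_i*u_j\rangle$, evaluation shows that it is algebraic over both $K\langle u_i\rangle$ and $K\langle u_j\rangle$. The complete directed graph on three vertices stays strongly connected when one arc is removed. So there are two possibilities.

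- The element $y$ is transcendental over all three $K\langle u_i\rangle$. Then the evaluations remain injective on polynomials in $y$, coefficient by coefficient.
- It is algebraic over all three, and hence over all three $K\langle u_i*u_j\rangle$. Then the evaluations remain injective by the first paragraph.

In both cases the links persist over $K(y)$, which proves the claim.

Now suppose the lemma fails. Taking a compositum, $K\langle u_1\rangle$ embeds in a tower over $K$. Choose one of least height $n\ge1$, with first generator $y$. If $y$ were algebraic over $K\langle u_1\rangle$, the inclusion $K\langle u_1\rangle\subset\mathcal K$ would extend to $y$, contradicting the claim. So $y$ is transcendental over $K\langle u_1\rangle$.

If $c=0$ in the equation of $y$, replace $y$ by $1/y$, whose equation has the solution $0$. In all cases the equation now has a solution $y_0\in\mathcal K$, and $y_0\in K$ by the claim. Then $(y-y_0)$ is a nonzero differential prime of $K\langle u_1\rangle[y]$ with quotient $K\langle u_1\rangle$. Theorem 1 gives a tower of smaller height, a contradiction. ∎

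We now construct such a triple from the saddle points of $H_t$. We use the standard facts that formal saddle point series are invariant under changes of variable and integration by parts, and commute with differentiation in a parameter (see Hörmander, 1990, Section 7.7).

*Three saddle points.* Since $\nabla g(e)=kg(e)e$, the point $\varsigma e$ is critical for $H_t$ when
$$t=p(\varsigma):=\varsigma-\mathrm ik\,g(e)\varsigma^{k-1}.$$
The Hessian of $-H_t$ there has the eigenvalue $p'(\varsigma)$ along $e$. On $e^\perp$ its eigenvalues are $1-\mathrm ik\kappa_l\,g(e)\varsigma^{k-2}$, where $\kappa_l\le1$ because $g(s)/g(e)\le\|s\|^k$. At a zero of $p'$ these equal $1-\kappa_l/(k-1)\ne0$. Let $\mathcal E$ be the finite set of $t$ for which one of these saddle points is degenerate.

The polynomial $p$ has degree $k-1\ge3$, and its critical points are simple with distinct critical values. Its monodromy group is transitive and generated by transpositions, so it is the full symmetric group. Any two roots of $p(\varsigma)=t$ can therefore be continued, avoiding $\mathcal E$ until the endpoint, to a value $t_0$ where they alone collide.

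Let $\varsigma_1$ be the root with $\varsigma_1(0)=0$. On a small disc $D$ close to $0$ and disjoint from $\mathcal E$, choose two further roots $\varsigma_2,\varsigma_3$. Continuation to a collision shows that $\varsigma_2-\varsigma_1$ and $\varsigma_3-\varsigma_1$ are linearly independent over $\mathbb Q$.

The saddle point series of $F_\hbar$ at $\varsigma_je$ is
$$\hat F_j=\exp\{c_j(t)/\hbar\}\sum_{l\ge0}a_{jl}(t)\hbar^l,\qquad c_j'=\varsigma_j,\quad a_{j0}\ne0.$$
Its coefficients continue along all paths avoiding $\mathcal E$. Take the coefficient field of $\mathcal K$ to contain the meromorphic functions on $D$. Put $u_j=\hat F_j'/\hat F_j\in\mathcal K$, so that $[u_j]=\varsigma_j$.

*The pairs are linked.* Let $P$ be a differential polynomial over $\mathbb Q$ with $P(u_i)=0$. For large $N$, $Q(Y)=Y^NP(Y'/Y)$ is a homogeneous differential polynomial of degree $N$, and $Q(\hat F_i)=0$. It suffices to prove
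$$Q(\hat F_i+\lambda\hat F_j)=0\tag{8}$$
identically in a constant $\lambda$. Indeed, the logarithmic derivative of $\hat F_i+\lambda\hat F_j$ is $u_i*u_j$ with $X=\lambda\hat F_j/(\hat F_i+\lambda\hat F_j)$, so (8) gives $P(u_i*u_j)=0$.

By analytic continuation of coefficients, we may check (8) near the value $t_0$ where $\varsigma_i$ and $\varsigma_j$ collide. There, the Morse lemma with parameters and the normal form of Chester, Friedman and Ursell (1957) give holomorphic coordinates in which
$$H_t=c(t)+v^3/3-\eta v-\tfrac12\textstyle\sum_l w_l^2,$$
where $\eta=\eta(t)$ is a local coordinate vanishing at $t_0$. Divide the Jacobian by $v^2-\eta$ and the $w_l$, integrate by parts, and repeat. This gives
$$\hat F_l=e^{c/\hbar}(\alpha A_l+\beta\hbar\,\partial_\eta A_l),\qquad l=i,j,$$
with the same $\alpha,\beta\in\mathcal R:=\mathbb C\{\eta\}[[\hbar]]$ for both indices. Here $\mathbb C\{\eta\}$ is the ring of convergent series, and $A_i,A_j$ are nonzero formal solutions of the Airy equation $\hbar^2\partial_\eta^2A=\eta A$.

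Use this equation to eliminate higher derivatives. We obtain an integer $N_1$ and a binary form $\tilde Q$ over $\mathcal R$ such that, for every solution $A$,
$$Q\big(e^{c/\hbar}(\alpha A+\beta\hbar\,\partial_\eta A)\big)=\hbar^{-N_1}e^{Nc/\hbar}\,\tilde Q(A,\hbar\,\partial_\eta A).$$
In particular $\tilde Q(1,W)=0$ for $W=\hbar\,\partial_\eta A_i/A_i$. The equation $\hbar\,\partial_\eta W+W^2=\eta$ forces
$$W=\sum_{l\ge0}\gamma_l\hbar^l\eta^{(1-3l)/2},\qquad\gamma_0=\pm1.$$

Give $\eta$ and $\hbar$ the weights $2$ and $3$, so that $W$ is homogeneous of weight $1$. Each weighted homogeneous part of $\tilde Q(1,\cdot)$ is then a polynomial that vanishes at $W$. If one of them were nonzero, setting $\hbar=1$ would give an algebraic solution of $W'+W^2=\eta$.

Every solution of that equation is the logarithmic derivative of an entire function. An algebraic solution would thus be rational, which is incompatible with $W\sim\pm\eta^{1/2}$. Hence $\tilde Q=0$, and (8) follows.

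*Conclusion.* Suppose that every $cF_\hbar$ is a specialization of a closed form $f$. Let $Q$ be a homogeneous part of a differential polynomial over $\mathbb Q$ vanishing at $f$. Varying $c$ shows that $Q(F_\hbar)=0$ for all $\hbar>0$. For $Z\sim N(0,I_r)$,
$$F_\hbar^{(l)}(0)=\hbar^{-l/2}\,\mathbb E\big[(e\cdot Z)^l\exp\{\mathrm i\hbar^{k/2-1}g(Z)\}\big].$$
Expanding the exponential gives an asymptotic series as $\hbar\to0$, which is the saddle point series $\hat F_1^{(l)}(0)$. Thus all derivatives of $Q(\hat F_1)$ vanish at $t=0$, and $Q(\hat F_1)=0$.

So $\hat F_1$ is a specialization of $f$. By Theorem 1 it lies in a tower over $\mathbb Q$, and so does $u_1$. This contradicts Lemma 4. ∎

### Proof of Lemma 2

For $\pi=(c,\beta,\xi,v,A,\tau)$ put
$$\Lambda_\pi(t)=c\,e^{\beta t}\Lambda(\xi+tv;A,\tau).$$
This is holomorphic in $(t,\pi)$ on the convex domain where $(A,\tau)\in\mathcal P\otimes\mathbb C$ and $\operatorname{Re}A\succ0$. Let $Q$ be a differential polynomial over $\mathbb Q$. Either $Q(\Lambda_\pi)\equiv0$ on this whole domain, or the real $\pi$ with $Q(\Lambda_\pi)\equiv0$ form a proper analytic subset.

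There are countably many $Q$. Hence, outside a null set of real $(A,\tau)$, which is countable if $\dim\mathcal P=1$, almost every real $(c,\beta,\xi,v)$ avoids all these subsets. If the lemma fails, one such $\Lambda_\pi$, say $f$, has a closed form. Every $\Lambda_\pi$ with complex $\pi$, and every locally uniform limit of them, is then a specialization of $f$. By Lemma 1 it suffices to obtain each $F_\hbar$ as such a limit.

Use the chart (3), with $s\in\mathbb R^r$ and $w\in\mathbb R^{m-r}$, and let $g$ be the part of $G$ of degree $k$. Fix $\hbar>0$, and for $\delta>0$ consider
$$I_\delta(t)=\int\exp\Big[\frac1\hbar\Big\{\frac{\mathrm i(h(z)-h(z_0))}{\delta^k}-\frac{\|z-z_0\|^2}{2\delta^2}+\frac{t\,Je\cdot(z-z_0)}\delta\Big\}\Big]\nu(dz).$$
This has the form $\Lambda_\pi$ with $\operatorname{Re}A=I/(2\hbar\delta^2)$.

Insert a smooth cutoff supported in a small part of the chart and equal to one near $z_0$. The error is $O(e^{-c_0/\delta^2})$ for some $c_0>0$, locally uniformly in $t$. After scaling $(s,w)$ by $\delta$, the integral becomes
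$$\delta^m\int\exp\{\mathrm i\delta^{2-k}B(w)/\hbar\}\,a_\delta(s,w)\,ds\,dw.$$
Each derivative of $a_\delta$ is bounded by a fixed polynomial times a fixed Gaussian. So $a_\delta$ converges in the Schwartz space to a limit $a_0$, and $a_0(s,0)$ is a positive multiple of $\exp\{H_t(s)/\hbar\}$.

As $\lambda\to\infty$, the function $\lambda^{(m-r)/2}e^{\mathrm i\lambda B(w)}$ converges as a tempered distribution to a nonzero multiple of the point mass at $w=0$. Therefore suitable constant multiples of $I_\delta$ converge to $F_\hbar$, locally uniformly in $t$. ∎

### Proof of Lemma 3

The argument follows nested osculating spheres, as in the Tait-Kneser theorem (see Ghys et al., 2013), using an ordering of the kind introduced by Bishop and Phelps (1961).

By hypothesis and analyticity, every critical point of every $h_0+q$ is cubic or Morse-Bott. Suppose $h_0$ has a cubic point. We may assume that its critical value is zero. Write $a(q)$ for the coefficient of $\|z\|^2$ in $q\in\mathcal L$.

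*An ordered set.* Suppose $q\ge-1$ on $\mathbb R^d$ and $(h_0+q)(z)=0$. Then $z$ lies in the compact set $\{h_0\le1\}$. Consequently $q(z)\le C$ and
$$\|\nabla q(z)\|^2\le4a(q)(C+1),$$
where $C$ depends only on $h_0$. The Hessian of $h_0+q$ on $M$ at $z$ is thus $2a(q)I+O(1+\sqrt{a(q)})$. Fix $a_*>0$ such that it is positive definite whenever $a(q)\ge a_*$.

Define
$$q\preceq\tilde q\quad\Longleftrightarrow\quad\inf_{\mathbb R^d}(\tilde q-q)\ge-\{a(\tilde q-q)/a_*\}^2.$$
This relation forces $a(\tilde q)\ge a(q)$, and it is a closed partial order on $\mathcal L$.

Let $\mathcal Z$ be the set of $q\succeq0$ with $a(q)\le a_*$ for which $h_0+q$ has a cubic point with value zero. Then $0\in\mathcal Z$. Every $q\in\mathcal Z$ satisfies $q\ge-1$, so $\mathcal Z$ is bounded and $a(q)<a_*$ on $\mathcal Z$. We obtain a contradiction with Zorn's lemma.

*Every chain has an upper bound.* A nonempty chain, viewed as a net, has a cluster point $q_*$, which dominates all its members. Suppose $q_*\notin\mathcal Z$. Take $q_n\to q_*$ in the chain, with cubic points $z_n\to z_*$ of value zero. Then $z_*$ is a critical point of $h_0+q_*$ with value zero, and it must be Morse-Bott.

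Write $q_*-q_n=\delta_np_n$, where $\delta_n>0$ and $\|p_n\|=1$, and pass to a subsequence with $p_n\to p$. The order relation gives $p\ge0$ on $\mathbb R^d$. In the chart (3) at $z_*$,
$$h_0+q_n=B(w)-\delta_np_n.$$
Since $z_n$ is critical, its $w$ coordinate is $O(\delta_n)$. Since its value is zero, $p_n(z_n)=O(\delta_n)$. Hence $p(z_*)=0$, and $p=a\|z-z_*\|^2$ with $a>0$.

The Hessians of $p_n$ at $z_n$, in the chart, therefore tend to a positive definite matrix $\Gamma$. In the Hessian of $h_0+q_n$ at $z_n$, the $w$ block is invertible and its Schur complement is $-\delta_n(\Gamma_{ss}+o(1))$. So $z_n$ is nondegenerate for large $n$, a contradiction.

*No element is maximal.* Let $q\in\mathcal Z$, and use the chart (3) at a cubic point $z_0$ of $h=h_0+q$ with value zero. Let $g$ be the cubic part of $G$. Let $e$ minimize $g$ on the unit sphere, with $g(e)=-\gamma<0$. Put
$$p(z)=3\gamma\delta\|z-z_0\|^2-\beta\delta^2\,Je\cdot(z-z_0).$$
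After scaling $s$ by $\delta$ and $w$ by $\delta^{3/2}$,
$$\delta^{-3}(h+p)=B(w)+g(s)+3\gamma\|s\|^2-\beta\,e\cdot s+O(\delta^{1/2}),$$
and this expression is smooth in $\delta^{1/2}$.

At $\delta=0$ and $\beta=3\gamma$, the point $(s,w)=(e,0)$ is critical, and $e$ lies in the kernel of the Hessian. Since $g+\gamma\|s\|^3\ge0$, the Hessian is at least $3\gamma I$ on $e^\perp$. Along $s=\varsigma e$ the function equals $-\gamma(\varsigma-1)^3-\gamma$.

Eliminating the nondegenerate variables leaves a function $\varphi(\varsigma,\beta,\delta)$. At the point in question, $\varphi_\varsigma=\varphi_{\varsigma\varsigma}=0$, $\varphi_{\varsigma\varsigma\varsigma}=-6\gamma$ and $\varphi_{\varsigma\beta}=-1$. By the implicit function theorem, for small $\delta>0$ there is $\beta$ near $3\gamma$ for which $h+p$ has a cubic point, with value $O(\delta^3)$.

Subtract this value from $p$. Then $a(p)=3\gamma\delta$ and $\inf p=O(\delta^3)$. For small $\delta$ it follows that $q+p\in\mathcal Z$ and $q\prec q+p$. ∎

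### Proof of Theorem 2

Let $\mathcal P$ consist of all pairs $(A,0)$. Choose a normal vector $n$ at $z_0$ along which the second fundamental form $\mathrm{II}$ is nonzero. On the manifold,
$$\{n\cdot(z-z_0)\}^2=\tfrac14\{n\cdot\mathrm{II}(s,s)\}^2+O(\|s\|^5).$$
This is a critical point of order four, so Lemma 2 applies. The map $A\mapsto A^{-1}/2$ preserves null sets. ∎

### Proof of Theorem 3

Apply Lemma 2 with $\mathcal P=\mathbb R(I,0)$. No $q\in\mathcal L$ has a critical point on $M$ of finite order at least four. By Lemma 3, every function $\|z-x\|^2$ is Morse-Bott on $M$. A connected submanifold that is closed in $\mathbb R^d$ is taut if and only if it has this property (Wiesendorf, 2014, Theorems A and B).

Part (a) is the theorem that a taut topological sphere is round (Banchoff, 1970; Carter and West, 1972; Nomizu and Rodríguez, 1972). Part (c) is the classification of compact taut surfaces (Banchoff, 1970; see Cecil and Ryan, 2015).

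For (b), tautness implies that each Morse distance function has just one critical point, a minimum. Suppose $\mathrm{II}\ne0$ at $z$. For a suitable normal $n$ and large $t$, the point $z$ is a nondegenerate critical point of positive index for the distance from $z+tn$. Such a critical point persists for nearby centers, and by Sard's theorem some of these give Morse functions. This is a contradiction. So $\mathrm{II}\equiv0$, and $M$, being closed and connected, is an affine subspace. ∎

### Proof of Theorem 4

Apply Lemma 2 with $\mathcal P=\{(aI,\tau)\}$. By Lemma 3, all functions $\|z-x\|^2$ and $\psi(z)-x\cdot z$ are Morse-Bott on $M$. As in Theorem 3, $M$ is round. We may take it to be the unit sphere $S^m\subset\mathbb R^{m+1}$.

Let $\nabla$ denote the gradient on $S^m$. For a large constant $C$, the map
$$y(z)=\nabla\psi(z)+\{C+\psi(z)\}z$$
embeds $S^m$ as a hypersurface $M'$ with unit normal $z$. Its differential is the invertible symmetric map $W=\nabla^2\psi+(C+\psi)I$ of the tangent space. Hence
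$$\nabla\|y(z)-x\|^2=2W\,\nabla\{\psi(z)-x\cdot z\}.$$
The two functions therefore have the same critical sets and the same Hessian kernels. So all squared distance functions on $M'$ are Morse-Bott, and $M'$ is taut and hence round.

If $x$ is the center of $M'$, the left side vanishes identically. Thus $\psi(z)-x\cdot z$ is constant. When $\nu$ is the volume measure, $e^{-\tau\psi}\nu$ is then proportional to a von Mises-Fisher law. The converse is the FG formula of Section 1. ∎

## References

Banchoff, T. F. (1970). The spherical two-piece property and tight surfaces in spheres. *J. Differential Geom.* 4, 193–205.

Bishop, E. and Phelps, R. R. (1961). A proof that every Banach space is subreflexive. *Bull. Amer. Math. Soc.* 67, 97–98.

Blum, P. (1970). Extending differential specializations. *Proc. Amer. Math. Soc.* 24.

Bourbaki, N. (1989). *Commutative Algebra, Chapters 1–7*. Springer.

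Carlsson, G., Ishkhanov, T., de Silva, V. and Zomorodian, A. (2008). On the local behavior of spaces of natural images. *Int. J. Comput. Vis.* 76, 1–12.

Carter, S. and West, A. (1972). Tight and taut immersions. *Proc. London Math. Soc.* 25, 701–720.

Casale, G. and Davy, D. (2020). Spécialisation du groupoïde de Galois d'un champ de vecteurs. arXiv:2004.09122.

Cecil, T. E. and Ryan, P. J. (2015). *Geometry of Hypersurfaces*. Springer.

Chester, C., Friedman, B. and Ursell, F. (1957). An extension of the method of steepest descents. *Proc. Cambridge Philos. Soc.* 53, 599–611.

Écalle, J. (1981). *Les fonctions résurgentes*. Publ. Math. d'Orsay.

Engler, A. J. and Prestel, A. (2005). *Valued Fields*. Springer.

Ghys, É., Tabachnikov, S. and Timorin, V. (2013). Osculating curves: around the Tait-Kneser theorem. *Math. Intelligencer* 35, 61–66.

Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. *Amer. J. Math.* 79, 87–120.

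Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Itzykson, C. and Zuber, J.-B. (1980). The planar approximation II. *J. Math. Phys.* 21, 411–421.

Kent, J. T. (1994). The complex Bingham distribution and shape analysis. *J. R. Stat. Soc. B* 56, 285–299.

Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.

Kolchin, E. R. (1973). *Differential Algebra and Algebraic Groups*. Academic Press.

Koyama, T., Nakayama, H., Nishiyama, K. and Takayama, N. (2014). The holonomic rank of the Fisher-Bingham system of differential equations. *J. Pure Appl. Algebra* 218.

Kume, A. and Wood, A. T. A. (2005). Saddlepoint approximations for the Bingham and Fisher-Bingham normalising constants. *Biometrika* 92, 465–476.

Mobahi, H. (2016). Closed form for some Gaussian convolutions. arXiv:1602.05610.

Morrison, S. (1978). Extensions of differential places. *Amer. J. Math.* 100.

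Mukhopadhyay, M., Li, D. and Dunson, D. B. (2020). Estimating densities with non-linear support by using Fisher-Gaussian kernels. *J. R. Stat. Soc. B* 82, 1249–1271. arXiv:1907.05918.

Nomizu, K. and Rodríguez, L. (1972). Umbilical submanifolds and Morse functions. *Nagoya Math. J.* 48, 197–201.

Pong, W. Y. (2000). Complete sets in differentially closed fields. *J. Algebra* 224.

Singer, M. F. (1985). Solving homogeneous linear differential equations in terms of second order linear differential equations. *Amer. J. Math.* 107, 663–696.

Vassiliev, V. A. (2015). Newton's lemma XXVIII on integrable ovals in higher dimensions and reflection groups. *Bull. London Math. Soc.* 47.

Vassiliev, V. A. (2019). New examples of algebraically integrable bodies. *Math. Notes* 106.

Wiesendorf, S. (2014). Taut submanifolds and foliations. *J. Differential Geom.* 96. arXiv:1112.5965.
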